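# The Price of Sporadicity in Decentralized Federated Learning: A Tight Trade-off Between Delay and Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning (DFL), processors and links are often available only sporadically, and clients may skip some opportunities to save resources. Existing analyses do not say how much can be saved without slowing training. We determine this trade-off, up to logarithmic factors, when availability is arbitrary and not known in advance. Delay is counted in *sweeps*, intervals in which every client can compute and can reach every other client. Traffic is the number of model-sized vectors sent. Suppose $m$ clients face a problem that a server would solve in $N$ gradient steps. We prove that the least worst-case traffic with which a span-based first-order algorithm finishes in $S\ge N$ sweeps is

$$\tilde\Theta\Big(mN+\frac{(mN)^{4/3}}{S^{1/3}}+\frac{m^2}{S}\Big),$$

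for both strongly convex and non-convex losses. With known availability, $O(N)$ sweeps and $O(mN)$ traffic suffice simultaneously. In long runs at full speed, unpredictability therefore raises the cost of a step from $m$ to $m^{4/3}$ vectors. Removing this overhead requires training about $m$ times more slowly. The matching algorithm has no residual optimality gap and needs no bound on data heterogeneity.

## 1 Introduction

Decentralized federated learning (DFL) replaces the server of federated learning with exchanges between neighboring clients (Koloskova et al., 2020). On edge devices, opportunities to compute and communicate come and go. Zehtabi et al. (2025) introduced `DSpodFL` to model this, attaching a time-varying indicator to every gradient computation and every link. They require only asymptotic connectivity, and their experiments plot accuracy against a weighted count of the computations and transmissions performed. These experiments show that skipping operations can save a great deal.

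**Motivation and key challenges.** The limits of such savings are not known. If future availability were known, clients could add their gradients along a tree and broadcast the result, sending $2(m-1)$ vectors per step. Without this knowledge, a client cannot tell which of its contacts leads anywhere. Forwarding over all of them is expensive, and forwarding over a few may strand its update. A lower bound has to cover algorithms that replicate updates, learn the past topology, and avoid full aggregation by sampling clients. We address the following question:

> *When availability is sporadic and unpredictable, how many transmissions does DFL need in order to meet a given deadline?*

**Contributions.** We answer this question up to logarithmic factors.

- *A polynomial price of unpredictability:* We construct schedules on which moving new information out of a group of clients costs $\Omega(m)$ transmissions, unless the algorithm waits a long time (Proposition 4.6). The bound holds even with free, unlimited control messages.

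- *A matching algorithm:* We give an exact aggregation procedure whose traffic falls in inverse proportion to the time it is allowed (Lemma 4.4). Our method, `PaceFL`, combines slow exact aggregations with fast sampled corrections.

- *The trade-off for convex and non-convex losses:* Theorems 4.7 and 4.8 establish the formula in the abstract. For long runs and slowdowns between $1$ and $m$, it reads
$$(\text{traffic overhead})^3\times(\text{slowdown})=\tilde\Theta(m),$$
where both factors are relative to the worst-case optimum under known availability.

## 2 Related Works

Table 1 compares our setting with those of representative works.

| Paper | Availability | Lower bound on |
|---|---|---|
| Scaman et al. (2017); Tyurin (2026) | Known static graph | Time |
| Kovalev et al. (2021) | Connected time-varying graphs | Rounds and gradients |
| Tyurin (2025) | Arbitrary computation speeds | Time |
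| Zehtabi et al. (2025) | Sporadic computations and links | None |
| **This paper** | Arbitrary and unknown | Delay and traffic jointly |

*Table 1: Availability models and lower bounds.*

**Decentralized optimization.** The bounds for `DSpodFL` contain a heterogeneity term that vanishes as the computation probabilities approach one. Zehtabi et al. (2026) add gradient tracking and treat directed graphs. The optimality results in Table 1, and that of Lu and De Sa (2021), do not charge for individual link uses under a deadline.

Our hard losses are standard. They split a chain function between clients (Arjevani and Shamir, 2015; Carmon et al., 2020) and place copies in orthogonal blocks (Lan and Zhou, 2018; Fang et al., 2018). Our outer iterations are versions of Katyusha (Allen-Zhu, 2018) and SARAH/SPIDER (Nguyen et al., 2017; Fang et al., 2018). The new ingredients are the hard schedule and the delay–traffic trade-off for aggregation.

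**Aggregation in dynamic networks.** Cornejo et al. (2012) and Bramas et al. (2016) prove impossibility results for online aggregation when data cannot be duplicated or each node transmits once. We impose neither restriction. Kuhn et al. (2010), Haeupler and Karger (2011), and Ahmadi et al. (2019) study the rounds or messages needed for dissemination in always-connected networks.

The closest trade-off we know is that of Georgiou et al. (2008) for gossip in a complete asynchronous network with crashes. There, an adaptive adversary forces quadratically many messages or linear time, whereas an oblivious adversary cannot. Our adversary is oblivious and causes no crashes, but it controls which links exist. Our use of limited replication follows the idea of spray-and-wait routing (Spyropoulos et al., 2005).

## 3 Decentralized Learning with Unknown Availability

### 3.1 System Model

Clients $1,\dots,m$, with $m\ge2$, minimize $F(\theta)=\frac1m\sum_iF_i(\theta)$ over $\theta\in\mathbb R^n$. A *schedule* specifies, for each iteration, which clients can compute and which undirected links are available. The clients decide which opportunities to use. These decisions correspond to the indicators of `DSpodFL`.

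Each client holds a set of vectors, initially $\{0\}$, and may form their linear combinations. In an iteration, client $i$ does the following:

1. It observes its own availability and exchanges control messages over its available links.
2. It sends any of its vectors over those links.
3. If it can compute, it may evaluate $\nabla F_i$ at one of its vectors and keep the result.

Its output must be a vector it holds. Control messages are free and may influence every decision and coefficient, but they add no vector to the receiver's set. This is the span model of Scaman et al. (2017), with gradient oracles and a free control channel.

Clients know their indices, $m$, and the problem constants, and they share random bits. An algorithm is *online* if it has no further information about the schedule.

### 3.2 `PaceFL`: Slow Aggregations and Fast Corrections

**Flooding.** To *flood* a labelled vector, its holders offer it on every available link. A client that lacks it accepts one offer. This costs $m-1$ transmissions.

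**Paced aggregation.** For $1\le D\le m$, the procedure `Gather`$(D)$ computes the sum of one input vector per client. It maintains $q$ partial sums that add up to the answer, starting with the $m$ inputs. While $q>m/D$, it runs the following phase:

1. *Replicate.* Each partial sum starts with one holder and is copied, in rounds, until it has at least $s=\lceil 2m/q\rceil$ holders. In a round, each client that held it at the start offers it to neighbors that lack it, until one accepts. Each holder sends at most one copy per round, and each receiver accepts one copy.
2. *Merge.* While two unpaired partial sums have a common holder, pair them, and let that holder add them. Keep one holder for each resulting partial sum, including the unpaired ones.

Finally, the remaining partial sums are flooded. Appendix A implements the rounds. All control messages consist of indices, labels, and counters, so their size does not depend on $n$.

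**Algorithmic framework.** `PaceFL` runs $T$ steps in epochs of $\tau$ steps. Each epoch begins by computing one exact gradient of $F$ with `Gather`$(D)$. Step $t$ uses a list $I_t$ of $\tau$ independent uniform client indices. These clients flood gradient differences, so that everyone obtains

$$d_t(x,x')=\frac1\tau\sum_{i\in I_t}\big(\nabla F_i(x)-\nabla F_i(x')\big).$$

All clients then perform the same update, starting from zero. The constants $\beta,\mu,\kappa$ are defined in Section 4.1.

For strongly convex losses, let $\alpha=1/(2\sqrt\kappa)$, $\alpha'=1/(2\tau)$ and $\omega=(1-\alpha/2)^{-1}$. In epoch $e$, for $e\tau\le t<(e+1)\tau$, set

$$\begin{aligned}
\theta_t&=\alpha z_t+\alpha'w_e+(1-\alpha-\alpha')y_t, & g_t&=\nabla F(w_e)+d_t(\theta_t,w_e),\\
z_{t+1}&=\frac{3\alpha\beta z_t+\mu\theta_t-g_t}{3\alpha\beta+\mu}, & y_{t+1}&=\theta_t+\alpha(z_{t+1}-z_t).
\end{aligned}\tag{1}$$

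The point $w_{e+1}$ is the average of these $y_t$ with weights proportional to $\omega^t$. The output is $\hat\theta=z_T$.

For non-convex losses, set

$$\theta_{t+1}=\theta_t-\frac{g_t}{2\beta},\qquad g_t=\begin{cases}\nabla F(\theta_t)&\text{if }\tau\text{ divides }t,\\ g_{t-1}+d_t(\theta_t,\theta_{t-1})&\text{otherwise.}\end{cases}\tag{2}$$

The output $\hat\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.

### 3.3 Key Takeaways from `PaceFL`

**Origin of the exponent.** Flooding all gradients costs about $m^2$ per step. Variance reduction with flooding costs $m\tau+m^2/\tau$, which is at best of order $m^{3/2}$. However, a gradient needed only once in $\tau$ steps can take $\tau$ times longer to aggregate. Its cost then falls to about $m^2/\tau$. The cost per step becomes $m\tau+m^2/\tau^2$, which has order $m^{4/3}$ at $\tau=m^{1/3}$.

**Exact convergence.** The schedule affects when the iterates are computed, but not their values. Hence `PaceFL` reaches any target accuracy whenever each client can compute infinitely often and the infinitely recurring links form a connected graph.

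## 4 Convergence Analysis

### 4.1 Definitions and Assumptions

**Assumption 4.1 (Convex loss functions).** Each $F_i$ is $\beta$-smooth and $\mu$-strongly convex. Let $\kappa=\beta/\mu$, and let $\theta^\star$ minimize $F$.

**Assumption 4.2 (Non-convex loss functions).** We have $F(0)-\inf F\le\Delta$, and for all $x,x'$,
$$\frac1m\sum_i\|\nabla F_i(x)-\nabla F_i(x')\|^2\le\beta^2\|x-x'\|^2.$$

This is the usual mean-square smoothness condition. It holds when each $F_i$ is $\beta$-smooth, and it implies that $F$ is $\beta$-smooth.

**Definition 4.3 (Sweep, delay and traffic).** An interval of iterations is a *sweep* if, within it, every client can compute at least once and every ordered pair of clients is joined by a path whose links are available at strictly increasing times.

An algorithm has *delay* at most $S$ if all clients output within every initial interval that can be split into $S$ sweeps. Its *traffic* is the expected total number of vectors sent. Both are taken in the worst case over schedules and over instances of any dimension.

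All hidden constants below are absolute. We write

$$\Gamma(N,S)=mN+\frac{(mN)^{4/3}}{S^{1/3}}+\frac{m^2}{S}.$$

### 4.2 Delay and Traffic of One Aggregation

**Lemma 4.4 (Paced aggregation).** (See Appendix A for the proof.) *On every schedule,* `Gather`$(D)$ *gives all clients the exact sum within $24D+1$ sweeps after the last input is ready. It sends at most $4m(1+\log_{4/3}D)+m^2/D$ vectors.*

For comparison, a known schedule permits aggregation in two sweeps with $2(m-1)$ vectors. In the first sweep, each client other than client 1 sends its accumulated sum along the first link of a latest-departing path to client 1. The receiver is client 1 or departs strictly later, so client 1 obtains the total. It floods the total in the second sweep.

### 4.3 Necessary Condition for Convergence

**Definition 4.5 (Chained instance).** For $Q\le m/4$, fix disjoint client sets $A_1,B_1,\dots,A_Q,B_Q$ of size $\lfloor m/(4Q)\rfloor$, with client 1 in $B_1$. The other clients, at least $m/2$ in number, are *relays*.

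Split $\theta$ into $Q$ blocks. The *$j$-level* of a vector is the index of the last nonzero coordinate in block $j$, or $0$ if that block is zero.

Let $f_1,f_2,\dots$ be a finite list of functions of a block $x$. The function $f_1$ depends only on $x_1$. For $r\ge2$, $f_r$ depends only on $x_{r-1},x_r$ and has zero gradient when both vanish. Every client's loss contains the term $\frac\nu2\|\theta\|^2$, for a common $\nu\ge0$. Clients in $A_j$ add the odd-indexed $f_r$ on block $j$, and clients in $B_j$ add the even-indexed ones.

Progress in block $j$ requires repeated exchanges between $A_j$ and $B_j$. The next result shows that a deadline makes most of these exchanges cost $\Omega(m)$, separately for each block. Put

$$h=\lfloor\log_2(m/8)\rfloor,\qquad \lambda=\lceil\log_2(m+1)\rceil,\qquad L=h\lambda,$$

and take $m$ large enough that $1\le L\le m/8$.

**Proposition 4.6 (Cost of progress).** (See Appendix B for the proof.) *Let $Q,\ell,S$ be positive integers with $\ell\le S$ and $36QLS\le m\ell$. There is a random schedule with the following property. Run any online algorithm with delay at most $S$ and traffic at most $mQ\ell/512$ on a chained instance. Then the expected number of blocks $j$ in which client 1's output has $j$-level at most $2\lfloor\ell/2\rfloor$ is at least $Q/2$.*

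The schedule offers each group $A_j$ a narrow random path, which turns into a large branching tree at a hidden time. Information escapes only if it reaches the tree. Clients cannot tell the path from the tree, so any rule that forwards far enough is also likely to fill the tree.

### 4.4 Main Theorem and Discussions for Convex Case

Given $N\ge1$ and an integer $S\ge N$, we run `PaceFL` with

$$\tau=\min\big\{\lceil(mN/S)^{1/3}\rceil,\lceil N\rceil\big\},\qquad D=\min\{m,\,S\tau/N\}.\tag{3}$$

**Theorem 4.7 (Strongly convex trade-off).** (See Appendices C and D for the proof.) *Let Assumption 4.1 hold, and set $N=\sqrt\kappa$. Let $S\ge N$, $0<\epsilon\le1/8$ and $\Lambda=\ln(5\kappa/\epsilon)$. Consider the target $\mathbb E\|\hat\theta-\theta^\star\|^2\le\epsilon\|\theta^\star\|^2$.*

*(a)* `PaceFL` *meets the target with delay $O(S\Lambda)$ and traffic $O\big((\Gamma(N,S)+mN\log m)\Lambda\big)$.*

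*(b) If $m$ and $N$ exceed an absolute constant, every online algorithm that meets the target on all schedules with delay at most $S$ has traffic $\Omega\big(\Gamma(N,S\log^2m)\big)$.*

**Discussion on the trade-off.** We suppress logarithms here. With a known schedule, accelerated gradient descent and the tree aggregation of Section 4.2 have delay $N$ and traffic $mN$. Both are necessary on a static path, by Scaman et al. (2017) and Appendix D, respectively. For $N\ge m^{1/3}$, the theorem gives the following optimal online costs.

| Slowdown $S/N$ | Traffic per step |
|---|---|
| $1$ | $m^{4/3}$ |
| $m^{1/4}$ | $m^{5/4}$ |
| $m$ or more | $m$ |

In particular, every online algorithm loses a factor of about $m^{1/4}$ in delay or in traffic. The term $m^2/S$ is already forced by mean estimation, so Lemma 4.4 is also optimal up to logarithms.

**Effects of the cost model.** The lower bound still holds if a message containing arbitrarily many vectors is charged as one transmission. The upper bound still holds if gradient evaluations are charged as well, since an epoch uses at most $m+2\tau^2$ of them.

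### 4.5 Analysis for Non-Convex Case

**Theorem 4.8 (Non-convex trade-off).** (See Appendices C and D for the proof.) *Let Assumption 4.2 hold, with $N=\beta\Delta/\epsilon\ge1$ and $S\ge N$. Consider the target $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon$.*

*(a)* `PaceFL` *meets the target with delay $O(S)$ and traffic $O\big(\Gamma(N,S)+mN\log m\big)$.*

*(b) If $m$ and $N$ exceed an absolute constant, every online algorithm that meets the target on all schedules with delay at most $S$ has traffic $\Omega\big(\Gamma(N,S\log^2m)\big)$.*

**Discussion.** For $N\ge m^{1/3}$ and a deadline that is a sufficiently large constant multiple of $N$, the optimal traffic lies between $\Omega(m^{4/3}N/\log^{2/3}m)$ and $O(m^{4/3}N)$. In both theorems, the upper bound holds even if the schedule reacts to the algorithm. The lower bound uses schedules fixed before the run.

## 5 Conclusion and Limitations

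We determined, up to logarithmic factors, how delay trades against traffic in DFL with unknown sporadic availability. Unpredictability has a polynomial price, and `PaceFL` pays no more than is necessary.

The results are worst-case over schedules, and particular topologies or stationary availability may be cheaper. The lower bounds concern span-based algorithms, and the non-convex one uses mean-square smoothness. The upper bounds use exact local gradients, leave control messages uncharged, and do not cap memory or the number of vectors on a link in one iteration. We have not determined the trade-off with gradient noise or unequal link costs, and we report no experiments.

## Appendix A: Proof of Lemma 4.4

**Step 1: Implementing rounds.** We use a barrier synchronizer in the spirit of Awerbuch (1985). A client enters stage 1 when its input is ready. On entering a stage, it issues an announcement, which control messages spread one link per iteration. It advances at the end of an iteration once it has every client's announcement for its current stage. If all clients have entered a stage when a sweep begins, all have entered the next when it ends.

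A client *works* on round $r$ during stages $3r-2$ and $3r-1$. Copies pass only between clients working on the same round. The announcement for stage $3r$ lists the partial sums the client holds. On leaving that stage, all clients know the same holder sets, and they choose the next round or the merges by a common deterministic rule. Thus $R$ rounds take at most $3R$ sweeps.

Consider the interval from the first entry of any client into stage $3r-1$ to the first entry into stage $3r$. Throughout it, every client is working on round $r$. During it, all announcements for stage $3r-1$ travel to one client. The links available in this interval therefore form a connected graph.

**Step 2: One phase.** Since $2\le q\le m$, we have $2\le s\le m$. Consider a partial sum whose holder set $H$ has size below $s$ at the start of a round. By Step 1, some link joins $H$ to its complement while both endpoints are working. Either a copy has already been made in this round, or one is made then.

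So $|H|$ increases by at least one, and it at most doubles. The phase has at most $s-1<2m/q$ rounds. It ends with $|H|\le2(s-1)$ for every partial sum, so it sends at most $4m$ vectors.

If more than $q/2$ partial sums are unpaired, their holder sets have total size greater than $m$, and two of them intersect. Hence at most $q/2$ remain unpaired, and at most $3q/4$ partial sums survive. Their total is unchanged.

**Step 3: All phases.** Every executed phase has $q>m/D$. There are at most $1+\log_{4/3}D$ phases, with at most $2D\sum_{i\ge0}(3/4)^i=8D$ rounds in total. The final flooding takes one sweep and at most $m^2/D$ transmissions. ∎

## Appendix B: Proof of Proposition 4.6

**Step 1: The schedule.** Every client can compute in every iteration. Two clients *meet* when their link is available for one iteration and neither has another available link. Meetings occur one at a time, except in the bursts below.

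For each $j$ we maintain a *cell*, initially $A_j$, with a fixed *head* in $A_j$. Only relays join or leave cells. A relay in no cell is *free*.

A *probe* of cell $j$ begins by drawing a fresh $J\in\{0,\dots,\lambda-1\}$ with

$$\Pr[J=i]=\pi_i=\frac{2^i}{2^\lambda-1}.$$

Geometric weights make a shift of $J$ hard to detect, as in differential privacy (Dwork et al., 2006). A *new relay* is drawn uniformly, without replacement, from the relays that were free when the probe began. The probe has two parts.

- *Walk.* A new relay $u_0$ joins the cell and meets the head. For $t=0,\dots,hJ-1$, a new relay $u'_t$ joins the cell and meets $u_t$, and a fair coin selects $u_{t+1}\in\{u_t,u'_t\}$. Then the *exit* $u_{hJ}$ leaves the cell.
- *Burst.* Start with the set $\{u_{hJ}\}$. In each of the next $h$ iterations, every member meets its own new relay, which is added to the set. The resulting $2^h$ clients remain free.

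A *cycle* consists of four parts.

1. Each cell member meets its head, and each client outside the cells meets client 1.
2. For each $j$, cell $j$ is probed, and then its exit meets client 1.
3. For each $j$, a free relay meets client 1, then joins cell $j$ and meets its head.
4. Part 1 is repeated with the current cells.

Every client reaches client 1 by the end of part 2, and client 1 then reaches everyone. Each cycle is therefore a sweep.

Run $S$ cycles. After every $p=\lceil8S/\ell\rceil$ cycles, *reset* each cell to $A_j$. After cycle $S$, make all links permanently available.

A cell gains at most $h(\lambda-1)+1\le L$ relays per cycle. Since $p\le9S/\ell$, we have $QpL\le m/4$. At least $m/4$ relays are thus free at the start of every probe. A probe uses at most $L+2^h\le m/4$ relays, so the construction is well defined.

**Step 2: Tracking progress.** Keep a counter $r_j$, initially zero, with the following invariant:

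$$\text{$j$-levels are at most $2r_j+1$ inside cell $j$ and at most $2r_j$ outside it.}\tag{4}$$

Gradient evaluations preserve (4). For a client in $A_j$, odd terms of index at most $2r_j+1$ involve only permitted coordinates, and the other odd terms have zero gradient. The same holds for $B_j$, with even terms and the bound $2r_j$. No other client's gradient raises a $j$-level.

Linear combinations preserve (4). Meetings preserve it because none crosses a cell boundary. Joining a cell also preserves it. The remaining events are resets and the departures of exits.

During a probe of cell $j$, call a client *marked* if it holds a vector of $j$-level greater than $2r_j$, using the value of $r_j$ at the start of the probe. The probe *leaks* if its exit is marked on leaving the cell. Increase $r_j$ by one at each such leak and at each reset. Then (4) always holds.

**Step 3: Leaks are expensive.** Condition on the history before a probe and on all of the algorithm's random bits. Let $X$ be the number of vectors sent during the probe. We claim that

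$$\Pr[\text{leak}]\le\frac{1+32\,\mathbb EX}{m}.\tag{5}$$

A *trace* of length $t$ is a sequence $(u_0,u'_0,u_1,\dots,u'_{t-1},u_t)$ of consecutive meetings as in the walk. The state of $u_t$ after its last meeting is determined by the trace, by a rule that does not depend on $J$. This follows by induction. Each new relay is isolated from the start of the probe until its first meeting, and the outcome of a meeting depends only on the states of its two participants.

Generate a trace of length $t\le L$ using distinct uniform free relays and fair coins. Let $\phi_t$ be the probability that its last client is marked. Then
$$\Pr[\text{leak}\mid J=i]=\phi_{hi}.$$

Each of the $2^h$ clients at the end of the burst corresponds to one string of $h$ choices: at each meeting, stay with the old member or pass to the new relay. This string extends the walk to a trace of length $h(J+1)$.

Choose the string uniformly. Given $J=i$, the extended trace has distinct uniform relays and independent fair choices. It is thus distributed as the random trace that defines $\phi_{h(i+1)}$. The expected number of marked clients in the final burst set is therefore $2^h\phi_{h(i+1)}$.

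Each of these clients was unmarked when the probe began, and a relay cannot mark itself by computation. Each must have received a vector during the probe. Hence

$$\mathbb EX\ge2^h\sum_{i=0}^{\lambda-1}\pi_i\phi_{h(i+1)}.$$

Using $\pi_{i+1}=2\pi_i$, we obtain

$$\Pr[\text{leak}]\le\pi_0+2\sum_{i=0}^{\lambda-2}\pi_i\phi_{h(i+1)}\le\pi_0+2^{1-h}\,\mathbb EX.$$

Since $\pi_0\le1/m$ and $2^h>m/16$, this proves (5).

**Step 4: Summing over probes.** The $QS$ probes occupy disjoint intervals, and there are at most $S/p\le\ell/8$ resets. Also $S/m\le\ell/36$. By (5) and the traffic bound, the final counters satisfy

$$\mathbb E\sum_jr_j\le\frac{Q\ell}8+\frac{QS}m+\frac{32}m\cdot\frac{mQ\ell}{512}\le\frac{Q\ell}4.$$

By Markov's inequality, the expected number of $j$ with $r_j>\ell/2$ is at most $Q/2$. Client 1 outputs by the end of cycle $S$ and never belongs to a cell. For every other $j$, (4) bounds its output's $j$-level by $2\lfloor\ell/2\rfloor$. ∎

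## Appendix C: Proofs of Theorems 4.7(a) and 4.8(a)

Steps 1 and 2 are standard variance-reduction arguments. We include them because our epoch length is a free parameter.

**Step 1: Strongly convex accuracy.** By (3), $\tau\le2\sqrt\kappa$, so $\alpha\tau\le1$. Also $\alpha+\alpha'\le1$. Write $F^\star=F(\theta^\star)$ and define

$$Y_t=F(y_t)-F^\star,\qquad W_e=F(w_e)-F^\star,\qquad Z_t=\tfrac\alpha2(3\alpha\beta+\mu)\|z_t-\theta^\star\|^2.$$

Let $\mathbb E_t$ denote expectation over $I_t$. The estimate $g_t$ is unbiased. Smoothness and convexity of the $F_i$ give

$$\mathbb E_t\|g_t-\nabla F(\theta_t)\|^2\le\frac{2\beta}\tau V_t,\qquad V_t=F(w_e)-F(\theta_t)-\langle\nabla F(\theta_t),w_e-\theta_t\rangle.$$

The point $z_{t+1}$ minimizes the quadratic

$$\psi(u)=\langle g_t,u-z_t\rangle+\tfrac\mu2\|u-\theta_t\|^2+\tfrac{3\alpha\beta}2\|u-z_t\|^2,$$

so $\alpha\psi(z_{t+1})=\alpha\psi(\theta^\star)-Z_{t+1}$. Smoothness and Young's inequality give

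$$F(y_{t+1})\le F(\theta_t)+\alpha\psi(z_{t+1})+\frac1{4\beta}\|g_t-\nabla F(\theta_t)\|^2.$$

Taking expectations and using $\mu=4\alpha^2\beta$, we get

$$\mathbb E_t[F(y_{t+1})+Z_{t+1}]\le F(\theta_t)+\alpha\langle\nabla F(\theta_t),\theta^\star-z_t\rangle+\frac{\alpha\mu}2\|\theta^\star-\theta_t\|^2+\alpha'V_t+\frac{Z_t}{1+4\alpha/3}.$$

By (1),

$$\alpha(\theta^\star-z_t)=\alpha(\theta^\star-\theta_t)+\alpha'(w_e-\theta_t)+(1-\alpha-\alpha')(y_t-\theta_t).$$

Apply strong convexity to the first part, the definition of $V_t$ to the second, and convexity to the third. Since $(1+4\alpha/3)^{-1}\le1-\alpha/2$, this yields

$$\mathbb E_t[Y_{t+1}+Z_{t+1}]+(\alpha'+\alpha/2)Y_t\le\omega^{-1}(Y_t+Z_t)+\alpha'W_e.\tag{6}$$

Let $\Omega_e$ be the sum of $\omega^{t+1}$ over epoch $e$. Jensen's inequality gives $\sum_t\omega^{t+1}Y_t\ge\Omega_eW_{e+1}$ over that epoch. Moreover,
$$\omega^\tau\le(1-\alpha\tau/2)^{-1}\le1+\alpha\tau,$$
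so $(\alpha'+\alpha/2)\Omega_e\ge\alpha'\Omega_{e+1}$. Multiplying (6) by $\omega^{t+1}$ and summing shows that

$$\mathbb E\big[\omega^{e\tau}(Y_{e\tau}+Z_{e\tau})+\alpha'\Omega_eW_e\big]$$

is nonincreasing in $e$. Since $\alpha'\Omega_0\le1$, its initial value is at most $(\beta+\frac58\mu)\|\theta^\star\|^2$. Also $Z_t\ge\frac38\mu\|z_t-\theta^\star\|^2$. For $T$ a multiple of $\tau$, we conclude that

$$\mathbb E\|z_T-\theta^\star\|^2\le5\kappa\exp\big(-T/(4\sqrt\kappa)\big)\|\theta^\star\|^2.$$

Take the smallest such $T\ge4N\Lambda$.

**Step 2: Non-convex accuracy.** Let $\eta_t=g_t-\nabla F(\theta_t)$, which is zero at the start of each epoch. Within an epoch, $\eta_t-\eta_{t-1}$ has conditional mean zero. Assumption 4.2 and (2) give

$$\mathbb E\|\eta_t\|^2\le\mathbb E\|\eta_{t-1}\|^2+\frac1{4\tau}\mathbb E\|g_{t-1}\|^2.$$

Hence $\sum_t\mathbb E\|\eta_t\|^2\le\frac14\sum_t\mathbb E\|g_t\|^2$ over each epoch. Smoothness gives

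$$F(\theta_{t+1})\le F(\theta_t)-\frac1{4\beta}\Big(\|\nabla F(\theta_t)\|^2+\tfrac12\|g_t\|^2-\|\eta_t\|^2\Big).$$

Summing yields $\mathbb E\|\nabla F(\hat\theta)\|^2\le4\beta\Delta/T$. Take $T$ to be the smallest multiple of $\tau$ that is at least $4N$.

**Step 3: Delay and traffic.** Once all clients hold the current iterates, a sampled step takes at most three sweeps: two to compute and one to flood. By Lemma 4.4, an epoch takes $O(D+\tau)$ sweeps and sends $O(m\tau^2+m\log m+m^2/D)$ vectors.

Since $\tau\le2N$, the non-convex method has $O(N/\tau)$ epochs. Its delay is $O(S)$. Using $m^2/D\le m+m^2N/(S\tau)$, its traffic is

$$O\Big(mN\tau+mN\log m+\frac{m^2N^2}{S\tau^2}\Big).$$

By (3), the first term is at most $mN+(mN)^{4/3}S^{-1/3}$, and the last is at most $(mN)^{4/3}S^{-1/3}+m^2/S$. The strongly convex method has $O(N\Lambda/\tau)$ epochs, which multiplies both bounds by $\Lambda$. ∎

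## Appendix D: Proofs of Theorems 4.7(b) and 4.8(b)

Let $\gamma=|A_j|/m\ge1/(8Q)$. Say that an algorithm *stalls* if client 1's output has $j$-level at most $\ell$ for at least $Q/2$ blocks in expectation.

Steps 1 and 2 give an absolute constant $c_1\in(0,1)$ with the following property. Whenever $\ell\sqrt Q\le c_1N$, the class contains a chained instance on which a stalling algorithm misses the target. Both instances use blocks of length $2\ell$.

**Step 1: Strongly convex instance.** Take $\kappa\ge2$ and $\nu=\mu$. Define $\xi>0$ by $2\cosh\xi-2=2/(\gamma(\kappa-1))$. With the convention $x_0=1$, set

$$f_r(x)=\frac{\beta-\mu}4(x_{r-1}-x_r)^2\quad(1\le r\le2\ell),\qquad f_{2\ell+1}(x)=\frac{\beta-\mu}4(1-e^{-\xi})x_{2\ell}^2.$$

Terms of equal parity involve disjoint coordinates, so Assumption 4.1 holds. In each block, the optimality conditions are

$$\mu x_r+\frac{\gamma(\beta-\mu)}2(2x_r-x_{r-1}-x_{r+1})=0,\qquad x_{2\ell+1}:=e^{-\xi}x_{2\ell}.$$

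Their solution is $x_r=e^{-\xi r}$. Its last $\ell$ coordinates carry a fraction $1/(1+e^{2\ell\xi})$ of its squared norm.

We have $\xi^2\le2\cosh\xi-2\le32Q/\kappa$. If $\ell\sqrt Q\le N/12$, then $2\ell\xi<1$, and this fraction exceeds $1/4$. A stalling algorithm therefore has $\mathbb E\|\hat\theta-\theta^\star\|^2>\|\theta^\star\|^2/8$.

**Step 2: Non-convex instance.** Carmon et al. (2020, Lemmas 1–3) construct $\bar f=\sum_{r=1}^{2\ell}\bar f_r$ with these properties:

- Its terms have the form required in Definition 4.5, and each is $c_0$-smooth for an absolute constant $c_0\ge1$.
- It satisfies $\bar f(0)-\inf\bar f\le24\ell$.
- It satisfies $\|\nabla\bar f(x)\|\ge1$ whenever $x_{2\ell}=0$.

Take $\nu=0$ and $\beta'=\beta/\sqrt{2\gamma}$. Set $f_r(x)=(\beta'\rho^2/c_0)\bar f_r(x/\rho)$, where $\rho>0$ solves $24\ell Q\gamma\beta'\rho^2/c_0=\Delta$.

Each nonzero local loss is $\beta'$-smooth and depends on one block. Each block is used by a fraction $2\gamma$ of the clients. Thus Assumption 4.2 holds. A stalling algorithm has

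$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge\frac Q2\Big(\frac{\gamma\beta'\rho}{c_0}\Big)^2=\frac{\gamma\beta'\Delta}{48c_0\ell}\ge\frac{\beta\Delta}{192c_0\ell\sqrt Q}.$$

This exceeds $\epsilon$ if $\ell\sqrt Q\le N/(200c_0)$. We can therefore take $c_1=1/(200c_0)$ for both classes.

Now put $N'=c_1N$ and $M=m/(36LS)$, and assume $N'\ge1$. Let $C$ be the traffic of an algorithm that meets the target with delay at most $S$. Its guarantees hold on every schedule, so they also hold on average over a random one. Since $L=O(\log^2m)$, it suffices to prove

$$C=\Omega\big(m\max\{N',\,M,\,M^{1/3}N'^{4/3}\}\big).\tag{7}$$

**Step 3: The term $mN'$.** Take $Q=1$ and $\ell=\lfloor N'\rfloor$. Arrange $B_1$, the relays, and $A_1$ in this order on a static path, and let every client compute at all times. At least $m/2$ links separate $A_1$ from $B_1$.

For each such link, invariant (4) holds if the cell is the side containing $A_1$ and the counter is the number of transmissions across the link. If $X$ vectors are sent in total, the output level at client 1 is therefore at most $4X/m$. If $C\le m\ell/8$, Markov's inequality shows that the algorithm stalls. Hence $C>m\ell/8\ge mN'/16$.

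**Step 4: The term $mM$.** If $M<1$, Step 3 suffices. Otherwise take $Q=\lfloor M\rfloor$ and $\ell=1$. Use one-dimensional blocks with the single term $f_1(x)=-\rho x_1$, where $\rho>0$. This is mean estimation, and all coordinates of $\theta^\star$ are equal.

In the convex case take $\nu=\mu$. In the non-convex case take $\nu=\beta$, and choose $\rho$ so that $\frac\beta2\|\theta^\star\|^2=\Delta$.

Suppose $C\le mQ/512$. By Proposition 4.6, at least half of the output coordinates are zero in expectation. Then $\mathbb E\|\hat\theta-\theta^\star\|^2\ge\|\theta^\star\|^2/2$, and in the non-convex case $\mathbb E\|\nabla F(\hat\theta)\|^2\ge\beta\Delta>\epsilon$. The target is missed in both cases, so $C>mQ/512\ge mM/1024$.

**Step 5: The middle term of $\Gamma$.** If $M<3/N'$ or $M>N'^2$, then $M^{1/3}N'^{4/3}\le2\max\{N',M\}$, and Steps 3 and 4 suffice. Otherwise set

$$\ell=\big\lfloor(N'^2/M)^{1/3}\big\rfloor,\qquad Q=\lfloor M\ell\rfloor.$$

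Then $\ell\ge1$. Also $M\ell\ge\frac12(MN')^{2/3}\ge1$, so $Q\ge1$. We have $Q\ell^2\le N'^2$, so the instances of Steps 1 and 2 apply.

Moreover, $\ell\le N'\le S$ and $36QLS\le m\ell$, so Proposition 4.6 applies. The algorithm does not stall, and therefore

$$C>\frac{mQ\ell}{512}\ge\frac{mM\ell^2}{1024}\ge\frac{mM^{1/3}N'^{4/3}}{4096}.$$

This proves (7). ∎
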